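# A short proof that a coarse grid predicts the atoms of discrete Young measures

Claude

*Autonomous unpublished manuscript*

**Summary.** Carstensen and Roubíček compute Young-measure solutions of scalar non-convex variational problems by keeping only those atoms at which a coarse-grid Hamiltonian is nearly maximal. Their main result says that this reduction is exact once the coarse grid is fine enough. We derive it from a single identity with three non-negative terms, without using convex envelopes. As in their proof, the spatial triangulation is fixed, the cube of admissible gradients is sufficiently large, and the energy density has $p$-growth, $p>1$, and differentiable element means. The lower-order term must be differentiable and convex, but need not be strictly convex. If the element means have Lipschitz gradients, a tolerance proportional to the coarse grid size suffices on fine enough grids.

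*Mathematics Subject Classification:* 65K10, 49J45, 65N30

## 1. Introduction

Discretising a Young measure leads to an optimisation problem with very many unknown weights, most of which vanish at a solution. Carstensen and Roubíček [CR] proposed to predict the non-zero ones from the maximum principle on a coarser grid. This paper gives a short proof of the theorem that justifies their prediction.

The underlying problem is

$$
(\mathrm P)\qquad \text{minimise }\int_\Omega F(x,\nabla u)+G(x,u)\,dx\quad\text{over }u\in u_D+W^{1,p}_0(\Omega).
$$

Here $1<p<\infty$, and $\Omega\subset\mathbb R^n$ is a bounded polyhedral Lipschitz domain with a fixed triangulation $\mathcal T$. The datum $u_D$ is continuous and element-wise affine. The Carathéodory functions $F$ and $G$ obey

$$
c|s|^p-C\le F(x,s)\le C(1+|s|^p),\qquad |G(x,t)|\le a(x)+C|t|^q \tag{1.1}
$$

with $c,C>0$, $a\in L^1(\Omega)$ and $1<q<\infty$. We also assume throughout that

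$$
G(x,\cdot)\text{ is convex and differentiable for a.a. }x\in\Omega, \tag{1.2}
$$

$$
f_\Delta:=\frac1{|\Delta|}\int_\Delta F(x,\cdot)\,dx\ \text{ is differentiable for each }\Delta\in\mathcal T. \tag{1.3}
$$

Smoothness of $F$ enters the proof in [CR] through these means. Example 1 below shows that the hypothesis has to be understood in this way.

For the approximation of (P) by Young measures see [NW, P, R], and for related algorithms see [BR, RK]. The result we prove is [CR, Corollary 1], together with the convergence statements of [CR, Propositions 7 and 8] on which it rests. The relaxation theory and the limit of spatial refinement in [CR, Propositions 1 and 2] are neither used nor treated here.

The difficulty is to show that the Lagrange multipliers converge as the grid of atoms is refined. The proof in [CR] first constructs corrected discrete measures to obtain convergence of the minima. Strict convexity of $G$ then gives convergence of the displacements. Next, the multipliers are identified with subgradients of convex envelopes, and the limiting envelope is differentiable by a theorem from [F]. Finally one passes to the limit in the envelopes and their subdifferentials. Bartels [B], who also works with the convex envelope, obtained error estimates for the stress that include the spatial error. An analogue of the reduction for optimal transport, with accuracy of the multipliers as a hypothesis, is [BH, Proposition 4.1].

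We replace that chain of arguments by one step: we integrate the slack in the discrete maximum principle against a fixed optimal measure. The resulting identity (4.2) shows that an atom $\bar s$ of this measure nearly maximises $s\mapsto\lambda\cdot s-f_\Delta(s)$ for every discrete multiplier $\lambda$. Hence $\lambda$ is close to $\nabla f_\Delta(\bar s)$.

The ingredients are classical. The identity is a complementary slackness computation. Moving an atom of largest weight is a device from proofs of differentiability of convex envelopes, cf. [GR, KK], and the equality of the stress with the gradient of the energy density on an optimal support is well known, cf. [F]. The last step, from close Hamiltonians to a correct active set, is that of [CR, Propositions 4 and 6] and is proved again below. We quote only Prokhorov's theorem, the integral form of Carathéodory's theorem, and the Karush–Kuhn–Tucker theorem for affine constraints. They serve only to provide solutions and multipliers.

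## 2. Relaxed problems on a fixed triangulation

Let $U$ be the space of continuous, element-wise affine functions, and let $U_0$ be its subspace with zero boundary values. The functional $\mathcal G(u):=\int_\Omega G(x,u)\,dx$ is convex and $C^1$ on $U$. This follows by dominated convergence, since convexity and (1.1) give $|\partial_tG(x,t)|\le 2a(x)+2C(1+|t|)^q$.

For a closed set $S\subset\mathbb R^n$ consider

$$
(\mathrm{RP}[S])\quad
\begin{cases}
\text{minimise }\ \Phi(u,\nu):=\displaystyle\sum_{\Delta\in\mathcal T}|\Delta|\int f_\Delta\,d\nu_\Delta+\mathcal G(u),\\[2mm]
\text{subject to }\ u\in u_D+U_0,\quad \displaystyle\int s\,\nu_\Delta(ds)=\nabla u|_\Delta\ \text{ for all }\Delta\in\mathcal T,
\end{cases}
$$

where each $\nu_\Delta$ is a probability measure on $S$ with finite $p$-th moment.

We use Carathéodory's theorem in the following form, due to Richter; see [BT, Corollary 2]. Suppose that a non-zero positive measure is concentrated on a measurable set $E$ and that $N$ given functions are integrable. Then some positive measure with at most $N$ atoms, all in $E$, gives these functions the same integrals.

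**Lemma 1.** *If $(\mathrm{RP}[S])$ has a feasible pair, then it has a solution. In any solution, each $\nu_\Delta$ may be replaced by a measure consisting of at most $n+2$ atoms from $\operatorname{supp}\nu_\Delta$.*

*Proof.* The convex functional $\mathcal G$ lies above its tangent at $u_D$, and $\|\nabla\cdot\|_{L^1}$ is a norm on the finite-dimensional space $U_0$. Thus $\mathcal G(u)\ge -C_1(1+\|\nabla u\|_{L^1})$ on $u_D+U_0$ for some $C_1>0$, and feasible pairs satisfy

$$
\Phi(u,\nu)\ge\sum_\Delta|\Delta|\int\big(c|s|^p-C_1|s|-C\big)\,\nu_\Delta(ds)-C_1 .
$$

Since $p>1$, a minimising sequence has bounded $p$-th moments. By Prokhorov's theorem, a subsequence of the measures converges weakly to probability measures on $S$. The moment bound makes the barycentres converge, and hence also the functions $u$. The integrals of $|s|^p$ and $f_\Delta$ are weakly lower semicontinuous, because these functions are continuous and bounded below. So the limit is a solution.

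For the second claim, apply Carathéodory's theorem to $1$, $f_\Delta$ and the $n$ coordinate functions. $\square$

The problem $(\mathrm{RP}[\mathbb R^n])$ has the feasible pair $(u_D,\delta_{\nabla u_D})$, so it has a finitely supported solution. Therefore, for every sufficiently large $m$, the cube $B:=[-m,m]^n$ has the property that

$$
(\mathrm{RP}[\mathbb R^n])\text{ has a solution supported in the interior of }B. \tag{2.1}
$$

This is the condition imposed on $m$ in the proof of [CR, Proposition 7].

From now on we fix any $m$ satisfying (2.1). We also fix a solution $(\bar u,\bar\nu)$ as in (2.1) with at most $n+2$ atoms per element. Let $\bar s_\Delta$ be an atom of $\bar\nu_\Delta$ of mass at least $1/(n+2)$, and put

$$
\bar\lambda_\Delta:=\nabla f_\Delta(\bar s_\Delta),\qquad
r:=\min_\Delta\operatorname{dist}(\bar s_\Delta,\partial B)>0,\qquad
K:=\frac{(n+2)|\Omega|}{\min_\Delta|\Delta|}. \tag{2.2}
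$$

## 3. Discrete Young measures and the maximum principle

Divide $B$ into $k^n$ equal cubes. Let $N_k$ be the set of their vertices and $I_k$ the piecewise multilinear nodal interpolation. On $B$, the operator $I_k$ reproduces affine functions, and each value of an interpolant is a convex combination of the nodal values on one cube. By uniform continuity,

$$
e_k:=\max_\Delta\max_B|f_\Delta-I_kf_\Delta|\to0\qquad(k\to\infty).
$$

We set $N_\infty:=B$ and $e_\infty:=0$, and write $(\mathrm{RP}_k)$ for $(\mathrm{RP}[N_k])$. In the notation of [CR], this is $(\mathrm{RP}_{(l,k,m)})$, while $(\mathrm{RP}[\mathbb R^n])$ is $(\mathrm{RP}_{(l,\infty,\infty)})$.

For $\lambda=(\lambda_\Delta)_{\Delta\in\mathcal T}$ with $\lambda_\Delta\in\mathbb R^n$, define the Hamiltonian and its discrete version by

$$
H_\lambda(\Delta,s):=\lambda_\Delta\cdot s-f_\Delta(s),\qquad H^k_\lambda(\Delta,\cdot):=I_kH_\lambda(\Delta,\cdot).
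$$

As in [CR], $H^k_\lambda$ is extended to $s\notin B$ by its value at the nearest point of $B$. The two properties of $I_k$ give

$$
|H^k_\lambda-H_\lambda|\le e_k\ \text{ on }\mathcal T\times B,\qquad
\max_{\mathbb R^n}H^k_\lambda(\Delta,\cdot)=\max_{N_k}H_\lambda(\Delta,\cdot). \tag{3.1}
$$

Let $(u,\nu)$ solve $(\mathrm{RP}_k)$, where $k\le\infty$. We call $\lambda$ a *multiplier* for this solution, or simply a multiplier of $(\mathrm{RP}_k)$, if

$$
\int H_\lambda(\Delta,\cdot)\,d\nu_\Delta=\max_{N_k}H_\lambda(\Delta,\cdot)\qquad\text{for all }\Delta\in\mathcal T, \tag{3.2}
$$

$$
\sum_\Delta|\Delta|\,\lambda_\Delta\cdot\nabla z|_\Delta+\mathcal G'(u)z=0\qquad\text{for all }z\in U_0. \tag{3.3}
$$

These are the conditions [CR, (4.3)–(4.5)], with the sign of $G'$ in (4.4) corrected to agree with the Hamiltonian.

**Lemma 2.** *For finite $k$, the problem $(\mathrm{RP}_k)$ has a solution, and every solution has a multiplier.*

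*Proof.* Each $\nabla\bar u|_\Delta$ lies in $B=\operatorname{conv}N_k$. So there is a feasible pair, and Lemma 1 applies.

In the unknowns $u$ and $w_{\Delta,s}:=\nu_\Delta(\{s\})\ge0$, the cost is $C^1$ and all constraints are affine. Hence every solution satisfies the Karush–Kuhn–Tucker conditions for the Lagrangian

$$
\Phi+\sum_\Delta|\Delta|\Big[\lambda_\Delta\cdot\Big(\nabla u|_\Delta-\sum_{s\in N_k} w_{\Delta,s}\,s\Big)+M_\Delta\Big(\sum_{s\in N_k}w_{\Delta,s}-1\Big)\Big].
$$

The condition for $u$ is (3.3). The condition for $w_{\Delta,s}$ is $H_\lambda(\Delta,s)\le M_\Delta$, with equality if $w_{\Delta,s}>0$. This gives (3.2). $\square$

## 4. Estimation of the multipliers by an energy identity

Let $(u,\nu)$ solve $(\mathrm{RP}_k)$, $k\le\infty$, with multiplier $\lambda$. Define

$$
\begin{aligned}
g_\Delta(s)&:=e_k+\max_{N_k}H_\lambda(\Delta,\cdot)-H_\lambda(\Delta,s),\\
R(u)&:=\mathcal G(\bar u)-\mathcal G(u)-\mathcal G'(u)(\bar u-u).
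\end{aligned} \tag{4.1}
$$

Then $g_\Delta\ge0$ on all of $B$. This follows from (3.1) for finite $k$, and from the definition for $k=\infty$.

**Proposition 1.** *Suppose (1.1)–(1.3) and (2.1). Then*

$$
\big[\Phi(u,\nu)-\Phi(\bar u,\bar\nu)\big]+R(u)+\sum_\Delta|\Delta|\int g_\Delta\,d\bar\nu_\Delta=|\Omega|\,e_k, \tag{4.2}
$$

*and each of the three terms on the left is non-negative.*

*Proof.* Using in turn (3.2), the barycentre constraints, and (3.3) with $z=u-\bar u$, we find

$$
\begin{aligned}
\sum_\Delta|\Delta|\int g_\Delta\,d\bar\nu_\Delta-|\Omega|e_k
&=\sum_\Delta|\Delta|\int H_\lambda(\Delta,\cdot)\,d(\nu_\Delta-\bar\nu_\Delta)\\
&=\sum_\Delta|\Delta|\Big[\lambda_\Delta\cdot\nabla(u-\bar u)|_\Delta+\int f_\Delta\,d(\bar\nu_\Delta-\nu_\Delta)\Big]\\
&=\mathcal G'(u)(\bar u-u)+\big[\Phi(\bar u,\bar\nu)-\mathcal G(\bar u)\big]-\big[\Phi(u,\nu)-\mathcal G(u)\big].
\end{aligned}
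$$

This is (4.2). The first term is non-negative because $(\bar u,\bar\nu)$ solves $(\mathrm{RP}[\mathbb R^n])$, the second because $\mathcal G$ is convex, and the third because $\bar\nu_\Delta$ is carried by $B$. $\square$

The three terms control the energy, the displacement and the multiplier, respectively.

**Proposition 2.** *Suppose (1.1)–(1.3) and (2.1). For each $k\in\mathbb N$, let $(u^k,\nu^k)$ be any solution of $(\mathrm{RP}_k)$ and $\lambda^k$ any multiplier for it.*

(i) *We have $\min(\mathrm{RP}[\mathbb R^n])=\min(\mathrm{RP}_\infty)\le\min(\mathrm{RP}_k)\le\min(\mathrm{RP}_\infty)+|\Omega|e_k$.*

(ii) *We have $\lambda^k\to\bar\lambda$, uniformly in the choice of solutions and multipliers. Every multiplier of $(\mathrm{RP}_\infty)$ equals $\bar\lambda$.*

(iii) *If $G(x,\cdot)$ is strictly convex for a.a. $x$, then every solution of $(\mathrm{RP}_\infty)$ has displacement $\bar u$, and $u^k\to\bar u$.*

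*Proof.* Part (i) follows from (2.1) and the first term of (4.2).

For (ii), let $\lambda$ be a multiplier of $(\mathrm{RP}_k)$, $k\le\infty$. Keeping only the atom $\bar s_\Delta$ in the third term of (4.2), we obtain $g_\Delta(\bar s_\Delta)\le Ke_k$. If $|y|=t\in(0,r]$, then $\bar s_\Delta+y\in B$, and so

$$
\lambda_\Delta\cdot y-f_\Delta(\bar s_\Delta+y)+f_\Delta(\bar s_\Delta)=g_\Delta(\bar s_\Delta)-g_\Delta(\bar s_\Delta+y)\le Ke_k .
$$

Choosing $y$ in the direction of $\lambda_\Delta-\bar\lambda_\Delta$ gives

$$
|\lambda_\Delta-\bar\lambda_\Delta|\le\omega(t)+\frac{Ke_k}{t}\qquad(0<t\le r), \tag{4.3}
$$

where

$$
\omega(t):=\frac1t\max_\Delta\max_{|y|=t}\big|f_\Delta(\bar s_\Delta+y)-f_\Delta(\bar s_\Delta)-\bar\lambda_\Delta\cdot y\big| .
$$

By (1.3), $\omega(t)\to0$ as $t\to0$. Both claims follow by first letting $k\to\infty$, or putting $k=\infty$, and then letting $t\to0$.

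In (iii), $\mathcal G$ is strictly convex, so the continuous function $R$ vanishes only at $\bar u$. The $u^k$ are bounded in $U$ because their gradients lie in $B$, and $R(u^k)\to0$ by (4.2). Hence $u^k\to\bar u$. If a solution of $(\mathrm{RP}_\infty)$ had another displacement, its average with $(\bar u,\bar\nu)$ would have lower energy, which is impossible. $\square$

*Remark 1.* Although we do not need it, $\bar\lambda$ is a multiplier for every solution of $(\mathrm{RP}_\infty)$. Indeed, Proposition 1 holds with any such solution in the role of $(\bar u,\bar\nu)$. Letting $k\to\infty$ in the third term gives (3.2). A cluster point $u^*$ of $(u^k)$ has $R(u^*)=0$, so $\bar u$ minimises $v\mapsto\mathcal G(v)-\mathcal G'(u^*)v$ on $U$. Thus $\mathcal G'(\bar u)=\mathcal G'(u^*)$, and (3.3) passes to the limit.

## 5. Exactness of the active-set strategy

Given a tolerance $\varepsilon>0$ and a multiplier $\lambda$ of the coarse problem $(\mathrm{RP}_{k_0})$, the active set of [CR, (6.7)] is

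$$
A:=\Big\{(\Delta,s)\in\mathcal T\times\mathbb R^n:\ H^{k_0}_{\lambda}(\Delta,s)\ge\max_{\mathbb R^n}H^{k_0}_{\lambda}(\Delta,\cdot)-\varepsilon\Big\}. \tag{5.1}
$$

The reduced problem $(\mathrm{RP}_{k_1,A})$ is $(\mathrm{RP}_{k_1})$ with the additional constraint that $(\Delta,s)\in A$ for every atom $s$ of every $\nu_\Delta$.

**Theorem 1.** *Suppose (1.1)–(1.3), and let $m$ satisfy (2.1), as all sufficiently large $m$ do. For each $\varepsilon>0$ there is $k_*$ such that the following holds for all integers $k_0,k_1\ge k_*$ and every multiplier $\lambda$ of $(\mathrm{RP}_{k_0})$.*

(i) *Every multiplier $\mu$ of $(\mathrm{RP}_{k_1})$ satisfies $|H^{k_0}_\lambda-H^{k_1}_\mu|\le\varepsilon/2$ on $\mathcal T\times\mathbb R^n$.*

(ii) *With $A$ from (5.1), the problems $(\mathrm{RP}_{k_1,A})$ and $(\mathrm{RP}_{k_1})$ have the same non-empty set of solutions.*

*Proof.* By (3.1), any multiplier $\lambda^k$ of $(\mathrm{RP}_k)$ satisfies

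$$
|H^k_{\lambda^k}-H_{\bar\lambda}|\le e_k+m\sqrt n\,\max_\Delta|\lambda^k_\Delta-\bar\lambda_\Delta|\qquad\text{on }\mathcal T\times B. \tag{5.2}
$$

By Proposition 2(ii), there is $k_*$ such that the right-hand side is at most $\varepsilon/4$ for all $k\ge k_*$ and all multipliers. This gives (i) for $s\in B$. It then holds for all $s$, since both Hamiltonians are extended by the same projection.

Now take any solution $(u,\nu)$ of $(\mathrm{RP}_{k_1})$ and, by Lemma 2, a multiplier $\mu$ for it. By (3.1) and (3.2), each atom $s$ of $\nu_\Delta$ maximises $H^{k_1}_\mu(\Delta,\cdot)$. Hence

$$
H^{k_0}_\lambda(\Delta,s)\ge\max_{\mathbb R^n}H^{k_1}_\mu(\Delta,\cdot)-\frac\varepsilon2\ge\max_{\mathbb R^n}H^{k_0}_\lambda(\Delta,\cdot)-\varepsilon .
$$

So the additional constraint removes no solution of $(\mathrm{RP}_{k_1})$. As solutions exist, the two problems have the same minimum and the same minimisers. $\square$

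Theorem 1 contains [CR, Proposition 8(i) and Corollary 1]. It requires neither strict convexity of $G$, nor the Lipschitz condition [CR, (4.2)] on $G'$, nor nested grids. Its proof also yields a value of $k_*$.

**Corollary 1.** *Suppose in addition that each $\nabla f_\Delta$ is Lipschitz on $B$ with constant $L$. Then, with $r$ and $K$ from (2.2), Theorem 1 holds with*

$$
k_*=\max\Big\{\frac{m\sqrt{nK}}{r},\ \frac{6nLm^2\sqrt K}{\varepsilon}\Big\}.
$$

*Proof.* The interpolation weights at $s\in B$ form a probability measure with mean $s$ and variance at most $(m/k)^2$ in each coordinate. Taylor's formula therefore gives $e_k\le nLm^2/(2k^2)$, and it also gives $\omega(t)\le Lt/2$. For $k\ge k_*$ we may take $t=m\sqrt{nK}/k\le r$ in (4.3), which yields

$$
|\lambda^k_\Delta-\bar\lambda_\Delta|\le Lm\sqrt{nK}/k.
$$

The right-hand side of (5.2) is then at most $\tfrac32 nLm^2\sqrt K/k\le\varepsilon/4$. $\square$

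*Remark 2.* Under the assumptions of Corollary 1, the tolerance may thus be halved whenever a sufficiently fine grid of atoms is bisected. This is the scaling used in the experiments of [CR, Sect. 7]. Our constant depends on $\mathcal T$, so the corollary does not cover simultaneous spatial refinement.

*Remark 3.* The auxiliary bound on maximisers in [CR, Proposition 8(ii)], whose proof there concerns large $k$, was not needed, but it follows at once. We may keep $(\bar u,\bar\nu)$, and hence $\bar\lambda$, when $m$ is increased. Since $p>1$, for large $m$ we have $\max_{\partial B}H_{\bar\lambda}(\Delta,\cdot)<H_{\bar\lambda}(\Delta,\bar s_\Delta)$. By (5.2), all maximisers of $H^k_{\lambda^k}(\Delta,\cdot)$ then lie in the interior of $B$ for large $k$.

## 6. Two examples

The following examples explain our reading of "smooth" and "sufficiently large" in [CR]. In both, $\Omega=(0,1)$ is a single element, $p=2$ and $G(x,t)=t^2$. Then $U_0=\{0\}$, and (3.3) imposes no condition.

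*Example 1.* Smoothness of $F(x,\cdot)$ implies (1.3) whenever one may differentiate under the integral sign. It suffices, for instance, that $\sup_{|s|\le\rho}|\nabla_sF(\cdot,s)|$ be integrable for each $\rho$. With no control in $x$, however, the multipliers need not converge. The function

$$
F(x,s)=s^2+\sqrt{1+s^2}-\frac{x}{\sqrt{x^2+s^2}}
$$

satisfies (1.1) and is smooth in $s$ for every $x\in\Omega$, but its mean is $s^2+|s|$. For $u_D=0$, any $m$ and even $k$, the pair $(0,\delta_0)$ solves $(\mathrm{RP}_k)$, and every $\lambda\in[-1,1]$ is a multiplier.

*Example 2.* Suppose that restricting the measures to $[-m',m']^n$ does not raise the minimum of $(\mathrm{RP}[\mathbb R^n])$. By Lemma 1, (2.1) then holds for every $m>m'$. At $m=m'$ the multipliers need not converge. Take $F(x,s)=s^2$, $u_D(x)=x$ and $m=1$. The pair $(u_D,\delta_1)$ solves $(\mathrm{RP}[\mathbb R])$ and every $(\mathrm{RP}_k)$, and every $\lambda\ge2$ is a multiplier of $(\mathrm{RP}_k)$.
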